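\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\begin{document}

\title{A complexity dichotomy for monotone linkage functions on powers of a set system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone linkage function $\pi$ assigns to each non-empty feasible set $X$ of an accessible set system the least value of $\pi(x,X)$ over the extreme points $x$ of $X$. On convex geometries this set function is maximized by a greedy algorithm. Kempner and Levit showed that all quasi-concave functions on accessible chain systems have this form, and suggested that efficient optimization might extend to new set systems.

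We determine how far it extends for direct sums of copies of one fixed accessible set system. Either a greedy algorithm is exact for every monotone linkage function, or approximation within any ratio below $2$ is NP-hard, already when the linkage is the degree in a graph. Among chain systems containing the empty set and the ground set, the first case occurs precisely for convex geometries. No larger constant can replace $2$ in this dichotomy.

On the chain system of connected subgraphs of a graph with non-negative edge weights, with the weighted degree as linkage, a greedy algorithm has ratio $2$, and every smaller constant ratio is NP-hard.
\end{abstract}

\section{Preliminaries}

A subgraph with the largest minimum degree is found by deleting, again and again, a vertex of least degree. Mullat \cite{Mullat} showed that such a procedure needs only monotonicity of the linkage between an element and a set. It has been developed for the family of all subsets \cite{KMM}, for antimatroids and convex geometries \cite{EJC},\cite{KM03}, and for meet-semilattices \cite{KM08}. Later work includes parallel versions \cite{VKR} and geometric applications \cite{Eppstein}.

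Kempner and Levit \cite{KL} extended the correspondence between linkage functions and quasi-concave functions to chain systems, such as the connected subgraphs of a graph. They concluded that this might yield efficient optimization on more complex set systems. The closest results in the negative direction that we know are the algorithmic characterizations of antimatroids by Boyd and Faigle \cite{BF} and by Kempner and Levit \cite{EJC}. These show that one particular greedy algorithm fails on other systems, for a suitably constructed linkage function. They leave open whether another algorithm succeeds, exactly or approximately, and whether the usual linkage functions are easier than the constructed ones.

In this work we answer these questions for the direct powers of every fixed accessible set system (Theorems \ref{easy} and \ref{hard}), and for connected subgraphs (Theorem \ref{connected}). The form of the classification is borrowed from constraint satisfaction \cite{Schaefer},\cite{JC}, where a finite template is fixed and an instance uses many copies of it.

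Let $(E,\F)$ be a set system, i.e., $E$ is a finite set and $\F\subseteq 2^{E}$ is a family of \textit{feasible} sets. We always assume that some non-empty set is feasible. We write $X-x$ for $X-\{x\}$ and $[k]$ for $\{1,\dots,k\}$. The set of \textit{extreme points} of $X\in\F$ is
\[
ex(X)=\{x\in X:X-x\in\F\}.
\]

\begin{definition}
A set system is \textit{accessible} if each non-empty feasible set has an extreme point, and \textit{hereditary} if $ex(X)=X$ for all $X\in\F$. It is a \textit{chain system} if $ex(Y)\nsubseteq X$ for all feasible $X\subsetneq Y$. It has the \textit{heritage property} if $ex(Y)\cap X\subseteq ex(X)$ for all feasible $X\subseteq Y$.
\end{definition}

\begin{definition}
A set system is a \textit{convex geometry} if $\varnothing,E\in\F$, the family $\F$ is closed under intersection, and each feasible $X\neq E$ is contained in a feasible set of size $|X|+1$.
\end{definition}

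By \cite[Proposition 1.11]{KL}, convex geometries are exactly the chain systems with $\varnothing,E\in\F$ that have the heritage property.

\begin{definition}
The $k$-th \textit{power} of $(E,\F)$ is the set system on $E\times[k]$ in which $X$ is feasible if and only if $X_i=\{x:(x,i)\in X\}$ belongs to $\F$ for each $i$. The sets $E\times\{i\}$ are called \textit{copies}.
\end{definition}

A point $(x,i)$ is extreme in $X$ if and only if $x\in ex(X_i)$. Powers preserve all the properties above, as well as being a matroid or an antimatroid.

The dividing line of the classification is the following property. For $D\subseteq E$ put
\[
\F_D=\{X\in\F:ex(X)\subseteq D\}.
\]

\begin{definition}
An accessible set system is \textit{$ex$-directed} if for each $D\subseteq E$ the family $\F_D$ has a greatest member under inclusion. We denote this member by $\mu(D)$.
\end{definition}

\begin{proposition}
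\label{directed}A chain system with $\varnothing,E\in\F$ is $ex$-directed if and only if it is a convex geometry.
\end{proposition}

\begin{proof}
Such a system is accessible, and we have to show that it is $ex$-directed if and only if it has the heritage property.

Assume the heritage property. Let $A,B\in\F_D$, and let $Z$ be a minimal feasible set including $A\cup B$. By minimality $ex(Z)\subseteq A\cup B$, and then by heritage $ex(Z)\subseteq ex(A)\cup ex(B)\subseteq D$. So any two members of the finite family $\F_D$ lie in a common member, and $\F_D$ has a greatest one.

Conversely, let $A\subseteq B$ be feasible, $a\in A\cap ex(B)$ and $a\notin ex(A)$. Put $D=B-a$. Both $A$ and $B-a$ belong to $\F_D$, so a greatest member $Z$ of $\F_D$ would include $B$. Since $a\in ex(B)$, we would have $Z\neq B$. The chain property would then give an extreme point of $Z$ outside $B$, contrary to $ex(Z)\subseteq D$.
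\end{proof}

Without the chain property, an $ex$-directed system may violate heritage.

\begin{example}
Let $E=[5]$, and let $\F$ consist of $\varnothing,[1],\dots,[5]$ and
\[
\{4\},\ \{1,4\},\ \{1,5\},\ \{4,5\},\ \{1,4,5\}.
\]
The largest element of each non-empty feasible set is extreme, and $ex([j])=\{j\}$. Hence $\mu(D)=[\max D]$ for $D\neq\varnothing$. However, the point $1$ is extreme in $\{1,4,5\}$ and is not extreme in $\{1,5\}$.
\end{example}

\section{Main results}

A function $\pi:E\times2^{E}\rightarrow\mathbf{R}$ is a \textit{monotone linkage function} if $\pi(x,X)\leq\pi(x,Y)$ whenever $X\subseteq Y$. Following \cite{KL}, on an accessible set system we put
\begin{equation}
F_{\pi}(X)=\min_{x\in ex(X)}\pi(x,X) \label{Fdef}
\end{equation}
for non-empty feasible $X$. We call $F_\pi(X)$ the \textit{value} of $X$ and denote the largest value by $\opt$. For $\pi\geq0$, an algorithm has \textit{ratio} $\rho$ if it always returns a set of value at least $\opt/\rho$. All our statements concern formula (\ref{Fdef}). The positive result for antimatroids in \cite{EJC} takes the minimum over feasible continuations, and passing to complements turns it into a result on (\ref{Fdef}) for convex geometries.

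Our main lower bounds use only the two standard linkage functions \cite[Examples 2.1 and 2.2]{KL}.

\begin{example}
Given rational weights $w_{xy}=w_{yx}\geq0$ with $w_{xx}=0$, the \textit{proximity linkage} is $\pi(x,X)=\sum_{y\in X}w_{xy}$. If $w$ is the adjacency matrix of a simple graph $G$, we obtain the \textit{degree linkage} of $G$.
\end{example}

For every monotone $\pi$ and every non-empty set $U$, the classical greedy algorithm \cite{Mullat},\cite{KMM} finds, with at most $|U|^2$ evaluations of $\pi$, a set attaining
\[
d(U)=\max_{\varnothing\neq Y\subseteq U}\ \min_{x\in Y}\pi(x,Y).
\]
For a proximity linkage let $w(Y)$ be the total weight of the unordered pairs in $Y$. A set $Y\subseteq U$ can be emptied by deleting points of linkage at most $d(U)$ one at a time. Therefore
\begin{equation}
d(U)\geq w(Y)/|Y|\quad\text{for each non-empty }Y\subseteq U. \label{density}
\end{equation}

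The positive half of the dichotomy is an adaptation of the same algorithm.

\begin{theorem}
\label{easy}Let $(E,\F)$ be a fixed $ex$-directed set system. Then for every monotone linkage function $\pi$ on its $k$-th power, $F_\pi$ can be maximized with at most $(k|E|)^2$ evaluations of $\pi$ and polynomially many other operations.
\end{theorem}

\begin{proof}
The power is $ex$-directed, and $\mu(D)$ is computed separately in each copy. Start with $D=E\times[k]$. As long as $X=\mu(D)$ is non-empty, record $X$, choose $x\in ex(X)$ minimizing $\pi(x,X)$, and delete $x$ from $D$. Since $ex(X)\subseteq D$, there are at most $k|E|$ steps. Return the best recorded set.

Let $Y$ be any non-empty feasible set. At the end $Y\notin\F_D$, so there is a first step at which the deleted point $x$ belongs to $ex(Y)$. At the beginning of this step $Y\in\F_D$, and hence $Y\subseteq X$. Thus
\[
F_\pi(Y)\leq\pi(x,Y)\leq\pi(x,X)=F_\pi(X).
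\]
\end{proof}

Can some other algorithm handle the remaining set systems? To show that it cannot, we first find, in every non-hereditary system, a configuration that works as a switch.

\begin{proposition}
\label{switch}Let $(E,\F)$ be accessible and not hereditary. Then there are $T\in\F$ and $u\in T-ex(T)$ such that, with $Z=ex(T)$, each $Y\in\F_Z$ satisfies
\[
Y\cap Z=ex(Y),\qquad\text{and}\qquad u\in Y\ \text{implies}\ Z\subseteq Y.
\]
\end{proposition}

\begin{proof}
Among the feasible sets having a non-extreme point, choose $T$ with the fewest extreme points, and let $u$ be a non-extreme point of $T$. If $ex(Y)=Z$, both claims hold. Otherwise $Y$ has fewer extreme points than $T$. Then $Y=ex(Y)\subseteq Z$, and in particular $u\notin Y$.
\end{proof}

The next proof simulates a monotone circuit by degree conditions, an idea that goes back to Anderson and Mayr \cite{AM}. Its hereditary case is a variant of the reduction for paths with forbidden pairs \cite{GMO}.

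\begin{theorem}
\label{hard}Let $(E,\F)$ be a fixed accessible set system that is not $ex$-directed. Given $k$ and a simple graph $G$ on $E\times[k]$ of maximum degree at most $6$, it is NP-hard to decide whether $\opt\geq2$ or $\opt\leq1$ for the degree linkage of $G$ on the $k$-th power. If $(E,\F)$ is not hereditary, this holds even for forests of maximum degree at most $3$.
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Let $\varphi$ have variables $x_1,\dots,x_n$ and $m\geq3$ clauses. By accessibility there is a feasible singleton $\{e\}$.

\smallskip
\textit{Case 1: the system is not hereditary.} Choose $D$ such that $\F_D$ has two distinct maximal members $A_0$ and $A_1$. They are non-empty, and no member of $\F_D$ includes both. The first $n$ copies of $E$ will be the \textit{variable copies}. In $\varphi$ replace $x_i$ by the condition $A_1\subseteq X_i$, and $\overline{x}_i$ by the condition $A_0\subseteq X_i$. Write the result as a circuit $\Gamma$ with binary AND and OR gates. It has one input for each point $(y,i)\in E\times[n]$, which is true when $y\in X_i$. Then
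\begin{equation}
\varphi\text{ is satisfiable}\iff\Gamma\text{ is true for some }X_1,\dots,X_n\in\F_D. \label{circuit}
\end{equation}
Inputs and gates are called \textit{nodes}, and $o$ denotes the output gate.

Take $T,Z,u$ from Proposition \ref{switch}. To each node $g$ we give two \textit{end copies} of $E$ and one or more \textit{switch copies}. The \textit{wire} of $g$ is a path in $G$. Its two ends are the points $e$ of the end copies, and its interior consists of all points of $Z$ in the switch copies, in any order. The points $u$ of these switch copies are the \textit{taps} of $g$. We add the following edges, using a new tap each time. A node receives as many switch copies as this requires.
\begin{enumerate}
\item If $g$ is the AND of $g_1$ and $g_2$, join one end of its wire to a tap of $g_1$ and the other end to a tap of $g_2$.
\item If $g$ is the OR of $g_1$ and $g_2$, join each end of its wire to a tap of $g_1$ and to a tap of $g_2$.
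\item If $g$ is the input for $(y,i)$, join one end of its wire to the point $(y,i)$ and the other end to a tap of $o$.
\item Join each point of $D\times[n]$ to two taps of $o$.
\end{enumerate}
There are no other edges. Taps have degree at most $1$, and each point of a variable copy has just one neighbor that is not a tap. So $G$ is a forest of maximum degree at most $3$, and its size is linear in that of $\varphi$.

Suppose that $\varphi$ is satisfiable, and choose $X_1,\dots,X_n$ as in (\ref{circuit}). For each true node take $\{e\}$ in its end copies and $T$ in its switch copies. Leave the other copies empty. The resulting feasible set $X$ contains the wires and taps of all true nodes, including $o$. Each extreme point of $X$ lies on such a wire or in $D\times[n]$, and by rules 1--4 it has at least two neighbors in $X$. Hence $\opt\geq2$.

Conversely, let $X$ have value at least $2$. A point of degree at most $1$ in $G$ cannot be extreme in $X$. So $X_i$ belongs to $\F_D$ in a variable copy, to $\F_Z$ in a switch copy, and to $\F_{\{e\}}$ in an end copy. It follows that every wire vertex in $X$ is extreme. For interior vertices this is Proposition \ref{switch}, and for ends it follows from accessibility.

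Call a node \textit{live} if its whole wire lies in $X$. Interior vertices of wires have degree $2$ in $G$. Thus, if one of them lies in $X$, so do both its neighbors, and the node is live. By Proposition \ref{switch}, a node with a tap in $X$ is also live. Each end of a live wire has a neighbor in $X$ outside the wire. Consequently, a live AND gate has both its predecessors live, a live OR gate has a live predecessor, and a live input is true and makes $o$ live. By induction along $\Gamma$, every live node is true, and if any node is live, then $o$ is live.

Suppose that no node is live. Then $X$ contains no tap and no interior vertex of a wire. Each point of a variable copy has at most one neighbor in $X$, so by accessibility $X$ misses the variable copies. Now the ends of wires have no neighbors in $X$. Hence $X$ has no extreme point, although it is non-empty. This contradiction shows that $o$ is true, and $\varphi$ is satisfiable by (\ref{circuit}).

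\smallskip
\textit{Case 2: the system is hereditary.} The union of all feasible sets is not feasible, since otherwise $\F$ would consist of all subsets of this union and would be $ex$-directed. Let $C$ be a minimal infeasible subset of the union. Then $|C|\geq2$.

Take $m$ copies of $E$, and denote their points $e$ by $v_1,\dots,v_m$, with $v_{m+1}=v_1$. For each of the three literals of the $j$-th clause, $G$ has a path from $v_j$ to $v_{j+1}$, called a \textit{route}. Two routes \textit{conflict} if they belong to the same clause or to complementary literals. The interior vertices of the routes are defined as follows. For each conflicting pair take a new copy of $E$, put one point of $C$ on one of the two routes, and put the other points of $C$ on the other route. All unused points are isolated. The maximum degree is $6$.

If $\varphi$ is satisfiable, choose in each clause one route of a true literal. These routes form a cycle. Its vertex set is feasible, because no two of them conflict, and has value at least $2$.

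Conversely, let $X$ have value at least $2$. All points of $X$ are extreme, so $G[X]$ has minimum degree at least $2$. If $X$ meets the interior of a route, it contains the whole route. It cannot contain two conflicting routes, since $C$ lies in no feasible set. Thus $G[X]$ is a subgraph of a cycle that uses one route of each clause, and by the degree condition it is the whole cycle. No two literals of these routes are complementary, so $\varphi$ is satisfiable.
\end{proof}

Thus, on chain systems, the condition under which the greedy algorithm works is also necessary for any polynomial algorithm.

\begin{corollary}
\label{chain}Assume $\mathrm{P}\neq\mathrm{NP}$, and let $(E,\F)$ be a chain system with $\varnothing,E\in\F$. Then the following statements are equivalent.

$(i)$ $(E,\F)$ is a convex geometry.

$(ii)$ On the powers of $(E,\F)$, the maximum for proximity linkages can be found in polynomial time.

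$(iii)$ On the powers of $(E,\F)$, some polynomial algorithm has ratio less than $2$ for degree linkages of forests of maximum degree at most $3$.
\end{corollary}

\begin{proof}
Proposition \ref{directed} and Theorem \ref{easy} give $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is immediate. If $(i)$ fails, the system is not $ex$-directed. It is not hereditary either, since $E\in\F$ and $\F\neq2^E$. An algorithm as in $(iii)$ would distinguish the two cases of Theorem \ref{hard}.
\end{proof}

For instance, the problem is hard on the powers of the three-element antimatroid obtained from $2^{\{1,2,3\}}$ by deleting one singleton.

The functions in Theorem \ref{hard} need not be quasi-concave. Recall from \cite{KL} that $F$ is \textit{quasi-concave} if $F(Z)\geq\min\{F(X),F(Y)\}$ whenever $X,Y\in\F$ and $Z$ is a minimal feasible set including $X\cup Y$. Here $F_\pi(\varnothing)$ is taken to be the least value of $\pi$. For linkage functions given by circuits, a promise of quasi-concavity does not help.

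\begin{proposition}
Let $(E,\F)$ be accessible and not $ex$-directed. Suppose that a polynomial algorithm maximizes $F_\pi$ on its powers whenever $\pi$ is $\{0,1\}$-valued, each $\pi(x,\cdot)$ is given by a monotone Boolean circuit, and $F_\pi$ is quasi-concave. Then $\mathrm{NP}=\mathrm{RP}$.
\end{proposition}

\begin{proof}
Valiant and Vazirani \cite{VV} proved that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in polynomial time for CNF formulas with at most one satisfying assignment. Add all the clauses $x_i\vee\overline{x}_i$ to such a formula, and construct $D,A_0,A_1,\Gamma$ as in the proof of Theorem \ref{hard}. That step used only that the system is not $ex$-directed. On the $n$-th power let $\pi(x,X)=\Gamma(X)$ for $x\in D\times[n]$, and $\pi(x,X)=0$ otherwise.

Then $F_\pi(X)=1$ if and only if $\Gamma(X)=1$ and all $X_i$ belong to $\F_D$. By the added clauses and by maximality, each $X_i$ is then $A_0$ or $A_1$. So the sets of value $1$ correspond one-to-one to the satisfying assignments. A $\{0,1\}$-valued function that equals $1$ on at most one set is quasi-concave, and hence the algorithm decides satisfiability.
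\end{proof}

Can the ratio $2$ in Theorem \ref{hard} be raised? This is impossible for all systems at once, while for individual systems the lower bound may grow linearly with $|E|$.

\begin{theorem}
\label{range}Consider proximity linkages on the powers of a fixed accessible set system $(E,\F)$ with $|E|=q$.

$(i)$ For each $q\geq5$ there is a chain system with $\varnothing,E\in\F$ that is not a convex geometry and admits a polynomial algorithm with ratio $2+6/(q-4)$.

$(ii)$ Every such accessible system admits a polynomial algorithm with ratio $16q$.

$(iii)$ Let $q=6M+2$ with an integer $M\geq2$, and let $\F$ consist of $\varnothing$ and the connected vertex sets of a cycle of length $q$. Then it is NP-hard to distinguish $\opt\geq M$ from $\opt\leq1$, even for degree linkages.
\end{theorem}

\begin{proof}
In $(i)$ and $(ii)$ let $X$ be an optimal set and let $t=\opt$. We may assume $t>0$.

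$(i)$ Fix $S\subset E$ with $|S|=q-2$, and let $\F=2^E-\{S\}$. Only the two sets of size $q-1$ that include $S$ have non-extreme points, and each has exactly one. This implies the chain property. The intersection of these two sets is infeasible, so the system is not a convex geometry. We have
\[
2w(X)\geq t\,|ex(X)|\geq\frac{q-2}{q-1}\,t\,|X|.
\]
For $y\in S$ let $U_y=(E-y)\times[k]$. A pair of points fails to lie in $U_y$ for at most two choices of $y$. So $w(X\cap U_y)\geq\frac{q-4}{q-2}w(X)$ for some $y\in S$, and (\ref{density}) gives $d(U_y)\geq\frac{q-4}{2(q-1)}t$. All subsets of $U_y$ are feasible. It therefore suffices to run the classical greedy algorithm on each $U_y$.

$(ii)$ Discard the elements that lie in no feasible set. Suppose first that some extreme point $x$ of $X$ receives linkage at least $t/2$ from its own copy. Then $w_{xy}\geq t/(2q)$ for some $y\in X$ in that copy. A minimal feasible set containing $x$ and $y$ has no other extreme points, so its value is at least $t/(2q)$. We find a set at least as good by trying all feasible sets contained in a single copy.

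Otherwise, consider the monotone linkage function on $[k]$ defined by
\[
\sigma(i,I)=\max_{z\in E}\pi\bigl((z,i),E\times(I-i)\bigr).
\]
The set $I=\{i:X_i\neq\varnothing\}$ satisfies $\sigma(i,I)\geq t/2$ for all $i\in I$. So the greedy algorithm finds some non-empty $I$ with this property. For $i\in I$ let $z_i$ attain the maximum in $\sigma(i,I)$. Independently for each $i\in I$, let $y_i=z_i$ with probability $1/2$, and otherwise choose $y_i$ uniformly in $E$. For $Y=\{(y_i,i):i\in I\}$, the expectation of each $\pi((y_i,i),Y)$ is at least $\frac12\cdot\frac1{2q}\cdot\frac t2$. Hence the expectation of $w(Y)$ is at least $t|I|/(16q)$, and the method of conditional expectations finds a set $Y$ of at least this weight.

By (\ref{density}) the greedy algorithm finds a non-empty subset of $Y$ in which all linkages are at least $t/(16q)$. Replace each of its points by a minimal feasible set containing that point. The point is the only extreme point of this set, so the union is feasible and has value at least $t/(16q)$. The algorithm runs both procedures and returns the better result.

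$(iii)$ Let $D$ consist of two opposite vertices of the cycle. The members of $\F_D$ are the empty set, two singletons, and the two arcs $A_0,A_1$ whose ends form $D$. Divide the interior of each of these arcs into three groups of $M$ vertices.

Write $\varphi$ as a circuit with binary AND and OR gates, whose inputs are the $2n$ literals. To each node assign a sequence of arcs. The first arcs of $x_i$ and $\overline{x}_i$ are $A_1$ and $A_0$ in a common copy, and every other arc is $A_1$ in a copy of its own. If an arc is not first in its sequence, join one of its ends to the first group of the preceding arc, and its other end to the second group. The third groups in the sequence of a node serve as its taps. Join the ends of the first arc of a gate to taps by rules 1 and 2 above. Join each of the two common ends of the first arcs of $x_i$ and $\overline{x}_i$ to a tap of the output. Here joining to a group means joining to all its vertices, and the sequences are long enough for each tap to be used at most once.

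For a satisfying assignment, the union of all arcs of true nodes has value at least $M$. Conversely, let $X$ have value at least $2$. Interior vertices of arcs have degree at most $1$, so every $X_i$ belongs to $\F_D$. If $X$ contains an interior vertex of an arc, then $X_i$ is this arc in the corresponding copy, and both its ends have neighbors in $X$. Going backwards, we see that $X$ contains the first arc of the sequence. Call a node live if its first arc lies in $X$. An extreme point of $X$ has a neighbor in $X$, so some node is live. As in Theorem \ref{hard}, the output is then live, and it is true when the live literals are taken as true. No variable has two live literals, so $\varphi$ is satisfiable.
\end{proof}

We now leave powers and turn to the chain system of connected subgraphs \cite[Example 1.9]{KL}. Let $G$ be a graph with vertex set $V$ and non-negative edge weights, and put $w_{xy}=0$ for non-adjacent vertices. The feasible sets are $\varnothing$ and the sets $X$ for which $G[X]$ is connected, and $\pi$ is the proximity linkage. The extreme points of $X$ are the non-cut vertices of $G[X]$. Since one graph now determines both the set system and the linkage, Theorem \ref{hard} does not apply.

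Cut vertices are exempt from the degree condition, like the anchors in the anchored core problem \cite{BKLRS}. In that problem anchors are chosen freely within a budget and the size of the core is maximized. Here the set itself determines them.

An \textit{end block} of a connected graph is a block containing exactly one cut vertex. A connected graph with a cut vertex has at least two end blocks. If $B$ is the vertex set of an end block of $G[X]$ with cut vertex $z$, then
\begin{equation}
\text{each }x\in B-z\text{ is extreme in }X\text{ and has no neighbor in }X-B. \label{block}
\end{equation}

\begin{proposition}
\label{two}Let $w_{\max}$ be the largest weight and let $d=d(V)$. Then on the system of connected subgraphs
\[
d\leq\opt\leq d+w_{\max}\leq2d,
\]
and a connected set of value at least $d$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Every component of the greedy solution has value at least $d$. The two ends of a heaviest edge show that $w_{\max}\leq d$. Let $X$ be optimal. If $G[X]$ has no cut vertex, then $\opt\leq d$. Otherwise take $B$ and $z$ as in (\ref{block}). Each $x\in B-z$ satisfies $\pi(x,B-z)\geq\opt-w_{\max}$, and so $d\geq\opt-w_{\max}$.
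\end{proof}

Thus the greedy algorithm has ratio $2$, although it ignores the exemption of cut vertices. For unit weights $d$ is the degeneracy of $G$, and $\opt$ is $d$ or $d+1$. To prove that neither guarantee can be improved, we use the following auxiliary graphs.

\begin{definition}
Let $2\leq s<t$. An \textit{$(s,t)$-lock} for $n\geq1$ variables is an edge-weighted graph $K$ whose vertices are a \textit{terminal} $c$, the $2n$ literals, and some \textit{inner} vertices, such that each literal is adjacent to an inner vertex and the following conditions hold.

L1: For each truth assignment, deleting the false literals leaves a connected graph in which every vertex other than $c$ has linkage at least $t$.

L2: Let $z$ be the terminal, a literal, or a vertex with two non-adjacent neighbors. Let $B$ be a set of vertices with $B-z\neq\varnothing$ and $\pi(x,B)>s$ for all $x\in B-z$. Then $z=c$, and $B$ contains $c$, all inner vertices, and a literal of each variable.
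\end{definition}

\begin{proposition}
\label{lock}From a 3-CNF formula $\varphi$ and an $(s,t)$-lock for its variables one can construct in polynomial time a weighted graph with $\opt\geq t$ if $\varphi$ is satisfiable, and $\opt\leq s$ otherwise. Its weights are those of the lock and $1$.
\end{proposition}

\begin{proof}
Let $\varphi$ have $m\geq1$ clauses. Take two disjoint copies $K,K'$ of the lock, with terminals $c,c'$. Add new vertices $v_0,\dots,v_m$ and the edges $cv_0$ and $v_mc'$. For each literal $\ell$ of the $j$-th clause add a path $v_{j-1},a,p,b,v_j$ with three new vertices, and join its middle vertex $p$ to the complementary literal $\overline{\ell}$ in $K$. All new edges have weight $1$. The vertices of types $a$ and $b$ are called \textit{thin}.

Given a satisfying assignment, take both locks without their false literals, and for each clause take the path of one true literal. The induced graph consists of two connected pieces joined only by a path from $c$ to $c'$. All vertices of this path are cut vertices, so by L1 the value is at least $t$.

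Conversely, let $X$ have value greater than $s$. Then $|X|\geq2$. A thin vertex in $X$ has linkage at most $2$, so it is a cut vertex. Having degree $2$, it lies on no cycle of $G[X]$. Every other new vertex has at most one neighbor that is not thin, so no new vertex lies on a cycle of $G[X]$. Hence each block of $G[X]$ is a single new edge or lies in one lock.

The graph $G[X]$ is not a single block: a new edge has value $1$, and a block inside a lock would contradict L2 with a literal as $z$. So there are at least two end blocks. Let $B$ be one of them, with cut vertex $z$. By (\ref{block}), $\pi(x,B)>s$ for all $x\in B-z$, and so $B$ lies in a lock. If $z$ is inner, then all its neighbors lie in that lock, and two of them are non-adjacent because $z$ is a cut vertex. Thus L2 applies in every case: $z$ is the terminal, and $B$ contains all inner vertices. Distinct blocks share at most one vertex, so each of the two locks contains exactly one end block.

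Let $B$ be the end block in $K$. Each literal is adjacent to an inner vertex, so by (\ref{block}) the vertices of $X$ in $K$ are exactly those of $B$. Among them only $c$ has a neighbor in $X-B$. A path from $c$ to $c'$ in $G[X]$ therefore has only new vertices in its interior, and passes through a middle vertex $p$ of each clause. The literal $\overline{\ell}$ adjacent to such a vertex $p$ is not in $B$. By L2 there is an assignment all of whose true literals lie in $B$. It makes each of these literals $\overline{\ell}$ false, and so it satisfies $\varphi$.
\end{proof}

\begin{theorem}
\label{connected}Consider the system of connected subgraphs of an input graph, with the proximity linkage given by its edge weights.

$(i)$ For each fixed integer $h\geq3$, deciding whether $\opt\geq h$ is NP-complete, even for unit weights.

$(ii)$ Ratio $2$ is attainable in polynomial time, while attaining any constant ratio less than $2$ is NP-hard, even for positive integer weights of polynomial magnitude.
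\end{theorem}

\begin{proof}
Membership in NP is clear. In view of Propositions \ref{two} and \ref{lock}, it remains to construct locks.

$(i)$ Let $W$ be a set of $nh(h-1)$ vertices. This number is even, so $W$ carries an $(h-1)$-regular circulant graph with a Hamiltonian cycle. Subdivide one edge of this cycle by the terminal $c$. Divide $W$ into $nh$ groups of size $h-1$, and join each group to a new vertex, its \textit{port}. Assign $h$ ports to each variable, and join them to both its literals. All weights are $1$. The vertices of $W$ have degree $h$, and L1 holds with $t=h$.

We verify L2 with $s=h-1$ for an arbitrary vertex $z$. The set $R=(W\cup\{c\})-z$ induces a connected graph. Suppose that $B\cap R=\varnothing$. A port in $B-z$ needs at least three neighbors in $B$. This is possible only if $z$ belongs to its group and both its literals lie in $B-z$. Whether or not $z\in W$, it follows that $B$ contains at most one port. But then no literal lies in $B-z$, hence no port does, and $B-z=\varnothing$, a contradiction.

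So $B$ meets $R$. A vertex of $B\cap R$ has at least $h$ neighbors in $B$. Therefore it is not $c$, and all its neighbors lie in $B$. By connectivity $R\subseteq B$, and so $z=c$. Thus $B$ contains $W$, the terminal and all ports. Each port needs one more neighbor in $B$, which is a literal of its variable.

$(ii)$ Fix an integer $M\geq4$. For $0\leq i\leq n$ take disjoint paths
\[
P_i=l_i,u_{i,1},\dots,u_{i,M},r_i,
\]
and put $c=r_0$. Let $K$ be the complete graph on the vertices of these paths and the literals. Give weight $M$ to the edges of the paths and, for $i\geq1$, to the edges $r_ix_i$ and $r_i\overline{x}_i$. Give weight $1$ to the edges $u_{i,j}l_{i+1}$, where $l_{n+1}=l_0$, and, for $i\geq1$, to the edges $u_{i,j}x_i$ and $u_{i,j}\overline{x}_i$. All other edges have weight $0$. Then L1 holds with $t=2M$.

We verify L2 with $s=M+3$. Since $K$ is complete, $z$ is the terminal or a literal. Suppose that $B$ contains no $u_{i,j}$. Then $c$, the vertices $l_i$ and the literals have linkage at most $M$, so none of them lies in $B-z$. In particular $B$ contains at most one literal, and each $r_i$ also has linkage at most $M$. Hence $B-z=\varnothing$, a contradiction.

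So some $u_{i,j}$ lies in $B$. Such a vertex has at most three edges of weight $1$, so both its neighbors on $P_i$ lie in $B$. It follows that $P_i\subseteq B$. Now $l_i$ needs a vertex $u_{i-1,j'}$ in $B$, with indices of paths taken modulo $n+1$. Continuing cyclically, we find all the paths in $B$. The terminal has linkage $M$, so $z=c$. Each $r_i$ with $i\geq1$ needs $x_i$ or $\overline{x}_i$ in $B$. This proves L2.

Thus it is NP-hard to distinguish $\opt\geq2M$ from $\opt\leq M+3$. In the graph of Proposition \ref{lock}, replace each zero edge weight by $1/|V|$. This raises every value by less than $1$. Multiplying all weights by $|V|$, we obtain positive integer weights at most $M|V|$ and the gap $2M/(M+4)$, which tends to $2$ as $M$ grows.
\end{proof}

\section{Conclusion}

The representation of quasi-concave functions by linkage functions extends to all accessible chain systems \cite{KL}, but efficient maximization of (\ref{Fdef}) does not. Consider a class of chain systems with $\varnothing,E\in\F$ that is closed under powers. By Corollary \ref{chain}, unless $\mathrm{P}=\mathrm{NP}$, it admits a polynomial algorithm with ratio less than $2$ for degree linkages only if it consists of convex geometries. Some closure assumption is needed, since systems with few feasible sets can be searched directly.

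For connected subgraphs with proximity linkage, the best constant ratio is exactly $2$ under the same assumption. For the powers of a system that is not $ex$-directed, we have placed the approximation threshold between $2$ and $16|E|$. The lower bound is the best universal constant, and the upper bound has the right order. The exact threshold for a given system remains open.

\end{document}
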